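# Non-Wastefulness and Monotone Allocation in Network Auctions: A Sharp Exponent for Large Supply and Bounded Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. (2025) build strategyproof network auctions from two classes of allocation rules, invitation-depressed monotone (ID-MON) and invitation-promoted monotone (IP-MON). We ask how much welfare a budget-balanced auction can guarantee if it may turn away only a few bidders when units are plentiful.

Fix $H\ge4$ and $\rho\in(0,1)$, and consider $k$ identical units and unit-demand bidders with values in $\{0\}\cup[1,H]$. Whenever at most $\rho k$ bidders have positive value, at most $B$ of them may go unserved. We prove that, as $k\to\infty$ and then $B\to\infty$, the smallest worst-case fraction of welfare lost is $B^{-\alpha^*+o(1)}$, where $\alpha^*\approx0.227$ solves
$$\alpha\,\Gamma\!\left(\tfrac{1-\alpha}{2}\right)^2=\Gamma(1-\alpha).$$
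The lower bound holds on trees for every individually rational, strategyproof and weakly budget-balanced mechanism, even a randomized one. A deterministic IP-MON rule matches the exponent on all networks without paying any bidder, although we do not show that it runs in polynomial time. In contrast, every such mechanism with an ID-MON allocation has worst-case loss at least $1/12$.

## 1 Introduction

In a network auction, the seller reaches most bidders only through invitations sent by other bidders (Li et al., 2017). An invitation brings in competitors, so the mechanism must make it safe both to invite and to bid truthfully.

Classical single-parameter auctions are governed by value-monotonicity (Myerson, 1981). Building on the characterization of Li et al. (2020), Guo et al. (2025) study two analogues for networks. Under ID-MON, a winner keeps winning when she invites fewer neighbours. Under IP-MON, she keeps winning when she invites more. IP-MON rules need no subsidies, and they include DNA-MU-R, the multi-unit mechanism of Guo et al. These authors show that IP-MON is incompatible with exact efficiency, but do not quantify the loss.

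The loss can be large. Take a path of $k$ bidders of value $1$, followed by $k$ bidders of value $H$. Suppose that a rule never leaves a unit unsold while an interested bidder is unserved. Then each of the first $k$ bidders wins if she invites nobody. Under IP-MON they all win on the full path too, so the welfare is a $1/H$ fraction of the optimum. This happens to DNA-MU-R for every $k$.

A natural remedy is to refuse a few bidders who might be hiding part of the network. On a path, the suspect is the last bidder. In a tree, other branches can imitate the branch where invitations stopped. We determine the exponent at which the power to refuse $B$ bidders reduces the loss. Related work is discussed in Appendix A.

### 1.1 Our Contributions

All results concern unit-demand bidders with values in $\{0\}\cup[1,H]$, where $H\ge4$. The limit of $B$ refusals applies when at most $\rho k$ bidders have positive value, for a fixed $\rho\in(0,1)$.

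(1) For every $\alpha>\alpha^*$ and sufficiently large $k$, every individually rational, strategyproof and weakly budget-balanced mechanism obeying this limit has worst-case loss $\Omega(B^{-\alpha})$ (Theorem 3.1). Randomization is allowed, and no monotonicity in invitations is assumed.

(2) For every $\alpha<\alpha^*$, a deterministic IP-MON rule obeying the limit has loss $O(B^{-\alpha})$ on all networks, once $k$ exceeds a polynomial in $B$ and $\log H$ (Theorem 4.1). Thus subsidies and randomization do not improve the exponent under budget balance.

(3) Budget-balanced ID-MON mechanisms have loss at least $1/12$, whatever the supply and the number of refusals (Proposition 3.1).

(4) Large supply is necessary. Even with unlimited refusals, the mechanisms in (1) have loss $\Omega(\min\{1,(\log^2H/k)^{1/3}\})$ (Proposition 3.2).

The longer proofs appear in Appendices B and C.

## 2 Preliminaries

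### 2.1 Network Auction Model

A seller $s$ has $k$ identical units. Bidder $i$ wants one unit and has type $(v_i,r_i)$, consisting of her value and her set of neighbours. Values and bids lie in $\{0\}\cup[1,H]$, where $H\ge4$ is known. A bidder may submit any bid and invite any subset of $r_i$. Utilities are quasi-linear.

A reported profile $\theta$ defines a digraph of invitations. Let $N=N(\theta)$ be the set of bidders reachable from $s$, and let $N^+$ be those with positive bids. The outcome depends only on the reports of $N$, and unreachable bidders neither win nor pay. A mechanism must handle every finite number of bidders.

A mechanism is *strategyproof* (SP) if bidding truthfully and inviting all neighbours is a dominant strategy. It is *individually rational* (IR) if truthful bids give nonnegative utility. It is *weakly budget balanced* (WBB) if revenue is nonnegative at every profile. We call it *admissible* if it has all three properties. For randomized mechanisms, these properties and the two below are taken in expectation.

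**Definition 2.1 (Loss).** Let $\mathrm{OPT}(\theta)$ be the sum of the $k$ highest values in $N$, or of all values if $|N|<k$. The *loss* of a mechanism is the least $\varepsilon$ such that its social welfare is at least $(1-\varepsilon)\mathrm{OPT}(\theta)$ at every truthful profile.

**Definition 2.2 (Non-Wastefulness).** A mechanism is *$(\rho,B)$-non-wasteful* if at most $B$ members of $N^+$ go unserved whenever $|N^+|\le\rho k$.

This is weaker than always serving $\min\{k,|N^+|\}-B$ members of $N^+$, so our lower bound covers that requirement too.

### 2.2 Monotone Allocation

**Definition 2.3 (Guo et al., 2025).** A deterministic rule is *IP-MON* if a winner still wins after weakly raising her bid and enlarging her invitation set. It is *ID-MON* if she still wins after weakly raising her bid and shrinking that set.

**Theorem 2.1 (Guo et al., 2025).** Given an IP-MON rule, charge each winner the infimum $v_i^*(r_i)$ of her winning bids, and charge losers nothing. The resulting mechanism is admissible.

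This remains true on our value domain. Truthful reporting gives utility $\max\{0,v_i-v_i^*(r_i)\}$, no other bid gives more, and hiding neighbours cannot lower $v_i^*$.

Bidder $u$ *dominates* $j$ if every path from $s$ to $j$ contains $u$. Domination defines the *invitational-domination tree* (IDT). Write $T_u$ for the bidders dominated by $u$, including $u$, and put $T_s=N$.

### 2.3 The Exponent

For $\alpha\in(0,1)$, define
$$\gamma=\frac2{1+\alpha},\qquad \varphi(u)=(1+u^{-\gamma})^\alpha-1,\qquad \kappa(\alpha)=\int_0^\infty\varphi(u)\,du .$$
The function $\varphi$ is decreasing, $\gamma>1$, and $\alpha\gamma<1$. Writing $\varphi(u)=\int_0^{u^{-\gamma}}\alpha(1+z)^{\alpha-1}dz$ and exchanging integrals gives
$$\kappa(\alpha)=\alpha\int_0^\infty z^{-1/\gamma}(1+z)^{\alpha-1}dz=\alpha\,\frac{\Gamma(\frac{1-\alpha}2)^2}{\Gamma(1-\alpha)} .$$
The fraction is the Beta function at $(\frac{1-\alpha}2,\frac{1-\alpha}2)$. Hence $\kappa$ increases continuously from $0$ to $\infty$. Let $\alpha^*\approx0.227$ be the unique solution of $\kappa(\alpha)=1$.

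## 3 Limits of Budget-Balanced Network Auctions

**Theorem 3.1.** For each $\alpha\in(\alpha^*,1)$ there are $c,C>0$ with the following property. For all $H\ge4$, $\rho\in(0,1)$, $B\ge1$ and $k\ge CB^C/\rho$, every admissible $(\rho,B)$-non-wasteful mechanism has loss at least $c\rho B^{-\alpha}$. This holds for randomized mechanisms, even on trees with values in $\{0,1,2,4\}$.

### 3.1 Why Subsidies Do Not Help

A mechanism could pay a bidder to give up a unit that she can secure by hiding her neighbours. We make this unaffordable by placing her among many zero-value bidders who could claim the same payment.

A *pattern* is a finite rooted tree whose nodes have base values $\beta(u)\in\{0\}\cup[1,H/4]$. A node is *active* if $\beta(u)>0$. Given a large integer $p$, we *realize* a pattern as a random network, using independent choices.

- An inactive node becomes one bidder of value $0$.
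- An active node $u$ becomes a directed path of $p$ bidders. A uniformly chosen *representative* on this path has value $\beta(u)$ or $2\beta(u)$, with equal probability. The others have value $0$. If $u$ is a leaf, the path is cut just after its representative.
- The last bidder of each node invites the first bidder of each child. The seller invites the first bidder of the root.
- Identities are assigned by a uniformly random injection into a fixed, sufficiently large set.

Let $\mathrm{win}(G,u)$ be the probability that the representative of $u$ wins in the realization of $G$, given that her value is $\beta(u)$. If the mechanism is $(\rho,B)$-non-wasteful and $G$ has at most $\rho k$ active nodes, then
$$\sum_{u\text{ active}}\bigl(1-\mathrm{win}(G,u)\bigr)\le2B. \tag{1}$$

A *pointed* pattern has a distinguished active leaf, its *tip*. Its *spine* $S(G)$ consists of the active nodes on the path from the root to the tip. For $u\in S(G)$, let $G|u$ be obtained by deleting the proper descendants of $u$ and making $u$ the tip.

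**Lemma 3.1.** For every admissible mechanism with loss $\varepsilon$ and every pointed pattern $G$,
$$\sum_{u\in S(G)}\mathrm{win}(G|u,u)\le8\varepsilon k+|S(G)|\,kH/p .$$

Our patterns will not depend on $p$, so the last term vanishes as $p\to\infty$.

### 3.2 Construction of the Counterexample

We need a long spine such that, after a cut at $u$, the mechanism cannot locate $u$. We use forks with two branches. One has length $a$ and contains the tip. The other has length $b$ and is a decoy.

**Lemma 3.2.** Let $\alpha\in(\alpha^*,1)$. There are integers $n\ge M\ge1$ and a distribution $\mu$ with support $[n]\times[M]$ such that, for $(a,b)\sim\mu$,
$$\mathbb E\log\frac1{\lambda(a\mid b)}+\alpha\,\mathbb E\log\frac1{w(a,b)}>\log(n+\mathbb Eb).$$
Here $\lambda(a\mid b)$ is the conditional probability of $a$ given $b$, and
$$w(a,b)=\frac{\mu(a,b)}{\mu(a,b)+\mu(b,a)}.$$

The first term measures the number of useful cuts. The second measures the uncertainty about which branch was cut. The right side measures the size of the fork.

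For pointed patterns $X$ and $Y$, let $XY$ be obtained by attaching the root of $Y$ as the child of the tip of $X$. Its tip is that of $Y$. Let $\langle X,Y\rangle$ be obtained by placing $X$ and $Y$ below a new inactive root. Its tip is that of $X$.

Let $F_0$ and $R_0$ each be a single node of base value $1$. Define random pointed patterns
$$F_{h+1}=\langle F_h^{\,n},\;F_h^{\,b-1}R_h\rangle,\qquad R_{h+1}=\langle F_h^{\,a-1}R_h,\;F_h^{\,b-1}R_h\rangle .$$
Here $(a,b)\sim\mu$, powers denote concatenation, and all copies and draws are independent.

The pattern $R_h$ represents $F_h$ cut at a spine node. Every decoy also looks like a cut branch. Theorem 3.1 follows by applying Lemma 3.1 to a concatenation of copies of $F_h$, with $h$ of order $\log B$.

### 3.3 ID-MON Allocation and Small Supply

Lemma 3.1 has two further consequences. Neither assumes a limit on refusals.

**Proposition 3.1.** For all $H\ge4$ and $k\ge1$, every admissible mechanism with an ID-MON allocation has loss at least $1/12$.

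*Proof.* Let the loss be $\varepsilon$, and let $G$ be a path of $k$ nodes of base value $1$. In its realization, $\mathrm{OPT}\le2k$ and each unserved representative costs at least $1$. Hence $\sum_u(1-\mathrm{win}(G,u))\le4\varepsilon k$. ID-MON gives $\mathrm{win}(G|u,u)\ge\mathrm{win}(G,u)$. Lemma 3.1 now yields $k-4\varepsilon k\le8\varepsilon k$. ∎

**Proposition 3.2.** There is an absolute constant $c>0$ such that, for all $H\ge4$ and $k\ge1$, every admissible mechanism has loss at least $c\min\{1,(\log^2H/k)^{1/3}\}$.

## 4 A Matching Invitation-Promoted Allocation

Throughout this section, $\alpha\in(0,\alpha^*)$ and $D=1/(1-\kappa(\alpha))$.

**Theorem 4.1.** Let $H\ge4$, $\rho\in(0,1)$ and $B\ge1$. There is a threshold $k_0$, polynomial in $B$ and $\log H$ for fixed $\alpha$, such that for every $k\ge k_0$ some deterministic IP-MON rule is $(\rho,B)$-non-wasteful and has loss at most
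$$\frac{2(D+6)}{1-\rho}\,B^{-\alpha}.$$

### 4.1 Choosing Whom to Refuse

A *reduction by $i$* of a profile is obtained by weakly lowering $i$'s bid and replacing her invitation set by a subset. Under IP-MON, a bidder who wins in one of her reductions must win in the original profile. We choose refusals so that few such obligations accumulate along a chain of dominators.

Fix $A\subseteq N$ and an *anchor* $u_0\in A\cup\{s\}$. For $i\in A\cap T_{u_0}$, let $u_0,u_1,\dots,u_t=i$ list the anchor and then the dominators of $i$ in $A$ below it, in order. Put $\sigma_j=|A\cap T_{u_j}|$ for $j\le t$, and $\sigma_{t+1}=1$. Define
$$q(i)=\prod_{j=0}^{t}\frac{\sigma_{j+1}^\gamma}{\sigma_{j+1}^\gamma+(\sigma_j-\sigma_{j+1})^\gamma}.$$

**Definition 4.1 (Flagged Bidder).** Bidder $i$ is *$(A,u_0,Q)$-flagged* if $q(i)\ge1/Q$.

**Lemma 4.1.** At most $Q$ bidders are $(A,u_0,Q)$-flagged.

**Lemma 4.2.** In a profile $\theta$, let $u_0,\dots,u_\tau$ be the above list for a bidder $u_\tau\in A$. Let $I$ be a set of indices $t$ for which $u_t\in A$ has a reduction $\theta^t$ satisfying the following conditions:

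1. If $t<\tau$, then $u_{t+1}$ is unreachable in $\theta^t$.
2. In $\theta^t$, bidder $u_t$ is not $(A\cap N(\theta^t),u_0,Q)$-flagged.
3. In $\theta^t$, the set $T_{u_0}$ contains at most $W$ members of $A$.

Then $|I|\le DWQ^{-\alpha}$.

The next lemma shows that only a few chains matter.

**Lemma 4.3.** For $K\subseteq N$ and $\Delta>0$, there are sets $Y,Z\subseteq N$, each of size at most $|K|/\Delta$, with the following property. Every reduction by a bidder outside $Y$ that disconnects at least $\Delta$ members of $K$ disconnects a member of $Z$.

### 4.2 The Allocation Rule

Set
$$\eta=B^{-\alpha},\qquad \delta=\frac{(D+6)\eta}{1-\rho},\qquad m=\lfloor(1-\delta)k\rfloor,\qquad L=1+\lfloor\log_{1+\eta}H\rfloor,$$
$$Q=\lceil(2DL/\eta^2)^{1/\alpha}\rceil,\qquad g=\lceil4Q/\eta^2\rceil,\qquad k_0=49gL^2/\eta^4 .$$
If $\delta\ge1/2$, the loss bound in Theorem 4.1 is trivial. It then suffices to serve the first $k$ members of $N^+$ in order of distance from $s$, breaking ties by identity. Assume from now on that $\delta<1/2$.

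The *level* of $i\in N^+$ is $\lfloor\log_{1+\eta}v_i\rfloor$, so there are $L$ levels. Let $A_\ell$ be the bidders of level at least $\ell$. Let $d_\ell(j)$ be the least number of members of $A_\ell$ on a path from $s$ to $j$, counting $j$.

Order $N^+$ by decreasing level. Within level $\ell$, use increasing $d_\ell$ and then identity. The *pool* $P$ consists of the first $\min\{m,|N^+|\}$ bidders.

> **Algorithm 1.** Bidder $i$ wins if she passes either test in some reduction by $i$, possibly the profile itself. All quantities in a test are computed in that reduction.
>
> **Test 1.** She passes if $|N^+|\le\rho k$, $i\in N^+$, and she is not $(N^+,s,B)$-flagged.
>
> **Test 2.** She must belong to $P$. Let $\ell$ be her level, and list all her dominators in $A_\ell$ as $u_0,\dots,u_t=i$. Put $a=\lfloor t/g\rfloor$. She passes if $a=0$, or if $a\ge1$ and she is not $(A_\ell,u_{(a-1)g},Q)$-flagged.

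Raising a bid or adding invitations enlarges the set of reductions, so the rule is IP-MON. Test 1 and Lemma 4.1 make it $(\rho,B)$-non-wasteful. Theorem 4.1 therefore follows from two lemmas.

**Lemma 4.4.** If $k\ge k_0$, Algorithm 1 selects at most $k$ winners.

**Lemma 4.5.** If $k\ge k_0$, its welfare is at least $(1-2\delta)\mathrm{OPT}$.

### 4.3 The Optimal Trade-off

Theorems 2.1, 3.1 and 4.1 together give the main result.

**Corollary 4.1.** Fix $H\ge4$ and $\rho\in(0,1)$. Let $\varepsilon(k,B)$ be the infimum of the loss over admissible $(\rho,B)$-non-wasteful mechanisms. As $B\to\infty$, both $\liminf_{k\to\infty}\varepsilon(k,B)$ and $\limsup_{k\to\infty}\varepsilon(k,B)$ equal $B^{-\alpha^*+o(1)}$. The same holds if the infimum is restricted to deterministic IP-MON mechanisms.

## 5 Discussion

With bounded values and large supply, the two classes of Guo et al. behave very differently under budget balance. ID-MON rules lose a constant fraction of welfare. IP-MON rules attain the best exponent available to any admissible mechanism.

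Three questions remain. First, evaluating Algorithm 1 directly takes time exponential in the number of invitations sent by one bidder. Can a polynomial-time rule attain $\alpha^*$? Second, our upper bound limits refusals only when $|N^+|\le\rho k$. Does the exponent change if $\min\{k,|N^+|\}-B$ bidders must always be served? Third, our lower bound rules out subsidies by using long paths of zero-value bidders. How much do subsidies help in shallow networks?

## References

- E. Arikan. An inequality on guessing and its application to sequential decoding. *IEEE Transactions on Information Theory*, 1996.
- S. Bubeck, L. Devroye and G. Lugosi. Finding Adam in random growing trees. *Random Structures & Algorithms*, 2017.
- Y. Fang, M. Zhang, J. Liu, B. Khoussainov and M. Xiao. Multi-unit auction over a social network. arXiv:2302.08924, 2023.
- Y. Guo, D. Hao, B. Li, M. Xiao and B. Khoussainov. Strategyproofness and monotone allocation of auction in social networks. arXiv:2507.14472, 2025.
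- T. Kawasaki, N. Barrot, S. Takanashi, T. Todo and M. Yokoo. Strategy-proof and non-wasteful multi-unit auction via social network. *AAAI*, 2020.
- B. Li, D. Hao and D. Zhao. Incentive-compatible diffusion auctions. *IJCAI*, 2020.
- B. Li, D. Hao, D. Zhao and T. Zhou. Mechanism design in social networks. *AAAI*, 2017.
- R. Lyons, R. Pemantle and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 1995.
- R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
- S. Takanashi, T. Kawasaki, T. Todo and M. Yokoo. Efficiency in truthful auctions via a social network. arXiv:1904.12422, 2019.
- X. Zhang, Z. Li, Y. Cao, Y. Huang and H. Wang. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221, 2026.

## A Omitted Related Work

Takanashi et al. (2019) prove that efficiency is incompatible with IR, SP and WBB. In a multi-demand model, they also ask how much efficiency is compatible with non-wastefulness. The observation that long paths make subsidies expensive appears there and in Li et al. (2017). Lemma 3.1 builds on it. Kawasaki et al. (2020) make non-wastefulness a design goal for unit-demand bidders, and DNA-MU-R repairs their mechanism.

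The closest lower bound is Theorem 9 of Fang et al. (2023). For unbounded values, it rules out guarantees above $1/k$ of a weakened welfare benchmark for truthful, exactly non-wasteful mechanisms that pay no rewards. The path example in our introduction uses the same idea. Theorem 3.1 allows refusals, rewards and randomization, and Theorem 4.1 matches its exponent. Zhang et al. (2026) give randomized budget-balanced auctions, including a multi-unit one, whose welfare guarantees have additive errors.

Selecting a few suspect vertices from subtree sizes is familiar from root finding (Bubeck et al., 2017). Here the target is the last vertex of an adversarially grown spine. The power $1/(1+\alpha)$ in $\gamma$ is the one that arises in guessing moments (Arikan, 1996). Our change of measure follows the spine method for branching processes, and Proposition 3.2 uses the standard size-biased tree (Lyons et al., 1995).

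## B Omitted Contents from Section 3

### B.1 Proof of Lemma 3.1

Realize $G$, but leave the path of the tip uncut. Let its last bidder invite $k$ new bidders of value $H$. Then $\mathrm{OPT}=kH$. Representatives have value at most $H/2$, so at most $2\varepsilon k$ of them win in expectation.

Fix $u\in S(G)$, with base value $\beta$ and representative $i$. Condition on all choices in the realization except $i$'s value. Let

- $\xi$ be her winning probability when she bids $\beta$ and invites nobody;
- $y$ be her winning probability when she bids $2\beta$ and invites everyone;
- $U(v)$ be her truthful utility when her value is $v$.

When she invites nobody, the reachable network is a realization of $G|u$. Thus $\mathbb E\xi=\mathrm{win}(G|u,u)$.

By IR, the report $(\beta,\emptyset)$ costs at most $\beta\xi$. A bidder of value $2\beta$ can use this report, so $U(2\beta)\ge\beta\xi$. A bidder of value $0$ can imitate one of value $2\beta$, so $U(0)\ge U(2\beta)-2\beta y$. Since $\beta\ge1$ and $U(0)\ge0$, we obtain
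$$y\ge(\xi-U(0))/2 .$$

When $i$'s value is set to $0$, the profile does not depend on which of the $p$ bidders was chosen as representative. At this profile, utilities are nonnegative by IR. Their sum is welfare minus revenue, which is at most $kH$ by WBB. Averaging over the representative gives $\mathbb EU(0)\le kH/p$.

Bidder $i$ has value $2\beta$ with probability $1/2$. She therefore wins with probability at least $(\mathrm{win}(G|u,u)-kH/p)/4$. Summing over $u$ proves the lemma. ∎

### B.2 Proof of Lemma 3.2

For $b\le M$, put $z_b=\sum_{a=1}^M\varphi(a/b)$. Since $\kappa(\alpha)>1$, there is $r>1$ with $\kappa':=\int_{1/r}^r\varphi>1$. For $r\le b\le M/r$, monotonicity of $\varphi$ gives
$$z_b\ge b\int_{1/b}^{M/b}\varphi\ge\kappa'b .$$
Hence $\sum_bb^{-2}z_b\ge\kappa'\ln M-O(1)$. We can therefore fix $M$ such that
$$\sum_{b=1}^Mb^{-2}(z_b-b)>0. \tag{2}$$

For $n\ge M$, define $\mu$ on $[n]\times[M]$ by
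$$\mu(a,b)\propto\begin{cases}b^{-2}\bigl(1+(b/a)^\gamma\bigr)^\alpha,&a\le M,\\ b^{-2},&a>M.\end{cases}$$
For $a\le M$ we have $\mu(b,a)/\mu(a,b)=(b/a)^{2-\alpha\gamma}=(b/a)^\gamma$, so $1/w(a,b)=1+(b/a)^\gamma$. For $a>M$ we have $w(a,b)=1$. In both cases,
$$\lambda(a\mid b)=\frac{w(a,b)^{-\alpha}}{n+z_b}.$$
The left side of the desired inequality thus equals $\mathbb E\log(n+z_b)$. The marginal of $b$ is proportional to $b^{-2}(n+z_b)$. With natural logarithms,
$$\lim_{n\to\infty}n\bigl(\mathbb E\log(n+z_b)-\log(n+\mathbb Eb)\bigr)=\frac{\sum_bb^{-2}(z_b-b)}{\sum_bb^{-2}}.$$
This is positive by (2), so every sufficiently large $n$ works. ∎

### B.3 Proof of Theorem 3.1

Restricting the mechanism to smaller bids, we may take $H=4$. Let $\varepsilon$ be its loss.

The tip of $R_h$ lies in nested copies of $R_h,R_{h-1},\dots,R_1$. Their root forks use independent pairs $(a_l,b_l)\sim\mu$. Put
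$$\Lambda=\prod_{l=1}^h\lambda(a_l\mid b_l),\qquad\Omega=\prod_{l=1}^hw(a_l,b_l),\qquad W=(n+\mathbb Eb)^h .$$
By induction, $F_h$ and $R_h$ each have at most $W$ active nodes in expectation.

**Counting cuts.** For every real function $\psi$ on pointed patterns,
$$\mathbb E\sum_{u\in S(F_h)}\psi(F_h|u)=\mathbb E\frac{\psi(R_h)}{\Lambda}. \tag{3}$$
This is clear for $h=0$. Cutting $F_{h+1}$ in the $a$-th copy of $F_h$ along its spine gives
$$\langle F_h^{\,a-1}(F_h|u),\,F_h^{\,b-1}R_h\rangle .$$
Apply the induction hypothesis to that copy, conditionally on everything else, and sum over $a$. The pair $(a,b)$ is then weighted by the marginal probability of $b$, which equals $\mu(a,b)/\lambda(a\mid b)$. This proves (3).

**Hiding the tip.** We can generate $R_{h+1}$ in another order. First draw the unordered pair of lengths and build the two branches. Then choose the branch containing the tip, taking the one of length $a$ with probability $w(a,b)$. Equal lengths give a fair coin.

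Applying this recursively, we generate the whole underlying tree of $R_h$ first, and then choose its tip by $h$ coin flips. Conditionally on the first stage, each candidate leaf is chosen with probability equal to its own value of $\Omega$.

For $j\ge1$, let $X_j=F_h^{\,j-1}R_h$, and abbreviate $\mathrm{win}(X_j,\text{tip})$ to $\mathrm{win}(X_j)$. Let $E_j$ be the event that $X_j$ has at most $\rho k$ active nodes. Condition on the first $j-1$ blocks and on the first stage of $R_h$. These determine $E_j$ and every number $\mathrm{win}(X_j,u)$. By (1), for each $y>0$,
$$\mathbb E\bigl[(1-\mathrm{win}(X_j))\,\mathbf 1_{E_j}\mathbf 1_{\Omega\le y}\bigr]\le2By. \tag{4}$$

**Choosing the depth.** Let $e_1=\mathbb E\log(1/\lambda)$ and $e_2=\mathbb E\log(1/w)$. We have $e_2>0$ because $w(1,1)=1/2$. By Lemma 3.2, some $\zeta\in(0,e_2)$ satisfies
$$(e_1-\zeta)+\alpha(e_2-\zeta)\ge\log(n+\mathbb Eb).$$
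Put $y=e^{-h(e_2-\zeta)}$. By the weak law of large numbers, there is $h_0$ such that for all $h\ge h_0$, with probability at least $7/8$,
$$\Omega\le y\qquad\text{and}\qquad1/\Lambda\ge e^{h(e_1-\zeta)}\ge Wy^\alpha. \tag{5}$$
Choose the least $h\ge h_0$ with $y\le1/(16B)$. Then $y\ge c_1/B$ and $8W\le CB^C$, where $c_1,C>0$ depend only on $\alpha$.

**Conclusion.** Let $J=\lfloor\rho k/(8W)\rfloor$. Since $\rho k\ge8W$, we have $J\ge\rho k/(16W)$. For $j\le J$, Markov's inequality gives $\Pr(E_j)\ge7/8$. Thus $E_j$ and (5) hold together with probability at least $3/4$. Using (4),
$$\mathbb E[\mathrm{win}(X_j)/\Lambda]\ge\left(\tfrac34-\tfrac18\right)Wy^\alpha .$$
Apply Lemma 3.1 to $G=F_h^{\,J}$, take expectations using (3), and let $p\to\infty$. This gives
$$8\varepsilon k\ge\tfrac58JWy^\alpha\ge\tfrac5{128}\,\rho k\,(c_1/B)^\alpha .$$
All networks used are trees with values in $\{0,1,2,4\}$. ∎

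### B.4 Proof of Proposition 3.2

Let the loss be $\varepsilon$. Lemma 3.1 for a single active node gives $1-\varepsilon\le8\varepsilon k$, so $\varepsilon k\ge1/9$. Put $n=\lceil16\varepsilon k\rceil\le25\varepsilon k$. If $4n>k$, then $\varepsilon>1/100$ and we are done. Assume $4n\le k$.

A *run* starts from a single node, its tip. Each step gives the tip two children in random order. One is the new tip. The other is the root of an independent tree in which every node has zero or two children with equal probability. Stop just before the number of leaves would exceed $2n$. A run has fewer than $4n$ nodes.

Each ordered full binary tree with $j\le2n$ leaves, together with any specified leaf as tip, occurs as a stage of the run with probability $4^{1-j}$. Indeed, each of its $2j-2$ nodes other than the tip contributes a factor $1/2$.

For $\ell=0,\dots,\lfloor\log_4H\rfloor-1$ in turn, concatenate $\lfloor k/(4n)\rfloor$ independent runs whose nodes have base value $4^\ell$. Call this phase $\ell$.

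After a cut in phase $\ell$, at most $k$ representatives belong to that phase. Leaving one unserved costs at least $4^\ell/2$, while $\mathrm{OPT}\le2\cdot4^\ell k$. So the sum of $1-\mathrm{win}$ over the nodes of that phase is at most $8\varepsilon k$.

The number of ordered full binary trees with $j$ leaves is the Catalan number $\mathrm{Cat}_{j-1}=\Theta(4^jj^{-3/2})$. Each run therefore contributes in expectation at least
$$\sum_{j=n}^{2n}\mathrm{Cat}_{j-1}\,4^{1-j}(j-8\varepsilon k)\ge c_2\sqrt n$$
to the sum in Lemma 3.1. Hence $\varepsilon\ge c_3\log H/\sqrt n$, where $c_2,c_3>0$ are absolute constants. Substituting $n\le25\varepsilon k$ proves the claim. ∎

## C Omitted Contents from Section 4

We use two facts about a reduction $\theta'$ of $\theta$ by $i$.

**(F1)** Bidder $i$ has the same dominators in both profiles. For each such dominator $u$, the set $N\setminus T_u$ is also unchanged.

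Indeed, a simple path to $i$ uses none of her invitations, and a path from $s$ that avoids $u$ never visits $i$.

**(F2)** The set $N(\theta)\setminus N(\theta')$ is a union of sets $T_c$, where each $c$ is a child of $i$ in the IDT of $\theta$.

Only members of $T_i\setminus\{i\}$ can be disconnected. If a child $c$ is disconnected, so is all of $T_c$. If $c$ remains reachable, so does each $j\in T_c$, because the part after $c$ of a simple path from $s$ to $j$ avoids $i$.

In particular, if the reduction disconnects $z$, then $i$ dominates $z$, and every dominator of $z$ strictly below $i$ is disconnected too.

### C.1 Proof of Lemma 4.1

Run a random walk from the anchor. At $u$, partition $A\cap T_u$ into the singleton $\{u\}$, if $u\in A$, and the sets $A\cap T_c$ for the highest members $c$ of $A$ strictly below $u$. Choose a part with probability proportional to its size raised to the power $\gamma$. Stop if the part is $\{u\}$, and otherwise move to the corresponding $c$.

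Since $\gamma>1$, a part of size $a$ out of a total of $\sigma$ has probability at least $a^\gamma/(a^\gamma+(\sigma-a)^\gamma)$. The walk therefore stops at $i$ with probability at least $q(i)$. Hence $\sum_iq(i)\le1$. ∎

### C.2 Proof of Lemma 4.2

Put $x_j=|A\setminus T_{u_j}|$, computed in $\theta$. For $t\in I$, put $y_t=|A\cap N(\theta^t)|$. The $x_j$ are nondecreasing, and $x_t<y_t\le x_0+W$. Condition 1 gives $y_t\le x_{t+1}$ when $t<\tau$.

For $t\in I$ and $j\le t$, define
$$m_{j,t}=(y_t-x_t)\prod_{l=j}^{t-1}\left(1+\varphi\Bigl(\frac{y_t-x_{l+1}}{x_{l+1}-x_l}\Bigr)\right),$$
where a zero denominator gives $\varphi(\infty)=0$.

By (F1), the sizes defining $q(u_t)$ in $\theta^t$ are $\sigma_j=y_t-x_j$. The last factor of $q(u_t)^{-\alpha}$ is
$$(1+(\sigma_t-1)^\gamma)^\alpha\le\sigma_t^{\alpha\gamma}\le\sigma_t .$$
Its other factors are exactly those in the product defining $m_{0,t}$. Thus condition 2 gives
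$$m_{0,t}\ge q(u_t)^{-\alpha}>Q^\alpha. \tag{6}$$

Let $M_j(y)$ be the sum of $m_{j,t}$ over $t\in I$ with $t\ge j$ and $y_t\le y$. We show by downward induction that
$$M_j(y)\le D(y-x_j)\qquad\text{for all }y\ge x_j. \tag{7}$$

If $j=\tau$ or $y\le x_{j+1}$, only $t=j$ can contribute, and it contributes at most $y-x_j$. Otherwise, put $b=x_{j+1}-x_j$. Then
$$M_j(y)\le b+M_{j+1}(y)+\sum_{t\in I,\ t>j}m_{j+1,t}\,\varphi\Bigl(\frac{y_t-x_{j+1}}b\Bigr).$$
The last sum is zero if $b=0$. For $b>0$, integrate over the level sets of the decreasing function $\varphi$ and use the induction hypothesis. The sum is at most
$$\int_0^\infty M_{j+1}\bigl(x_{j+1}+b\varphi^{-1}(z)\bigr)\,dz\le Db\int_0^\infty\varphi^{-1}(z)\,dz=Db\,\kappa(\alpha).$$
Since $1+D\kappa(\alpha)=D$, we get $M_j(y)\le Db+D(y-x_{j+1})$, which is (7).

Finally, (6) and (7) give $|I|Q^\alpha\le M_0(x_0+W)\le DW$. ∎

### C.3 Proof of Lemma 4.3

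Call a bidder $u$ *heavy* if $|T_u\cap K|\ge\Delta$. Let $Z$ be the heavy bidders with no heavy child. Their subtrees are disjoint, so $|Z|\le|K|/\Delta$.

Let $Y$ be the bidders whose non-heavy children together dominate at least $\Delta$ members of $K$. Each $i\in Y$ is the lowest heavy dominator of those members, so $|Y|\le|K|/\Delta$.

By (F2), a reduction by $i\notin Y$ that disconnects at least $\Delta$ members of $K$ disconnects the whole subtree of a heavy child. That subtree meets $Z$. ∎

### C.4 Proof of Lemma 4.4

Only members of $N^+$ win, so assume $|N^+|>k$.

**Winners through Test 1.** The reduction in which such a winner passes disconnects at least $(1-\rho)|N^+|$ members of $N^+$. Apply Lemma 4.3 with $K=N^+$ and $\Delta=(1-\rho)|N^+|$. For each $z\in Z$, apply Lemma 4.2 to the dominators of $z$ in $N^+$, with anchor $s$, threshold $B$ and $W=k$. The number of these winners is at most
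$$\frac{1+DkB^{-\alpha}}{1-\rho}\le\frac{(1+D)\eta k}{1-\rho}. \tag{8}$$

**Winners through Test 2.** Now let $\Delta=\lceil\eta k\rceil\le2\eta k$. Let $K$ be the first $m+\Delta\le k$ bidders in the order of $\theta$. Suppose that $i\notin K$ passes Test 2 in a reduction where her level is $\ell$.

Every $j\in K$ that remains reachable still precedes $i$. This is clear if $j$ has level above $\ell$. Otherwise, both have level $\ell$ in $\theta$, and $d_\ell(j)\le d_\ell(i)$. An optimal path to $j$ then avoids $i$, so neither distance changes.

Since $i$ is in the pool of the reduction, at least $\Delta$ members of $K$ are disconnected. Lemma 4.3 gives sets $Y$ and $Z$, each of size at most $1/\eta$.

Fix $z\in Z$ and a level $\ell$. Let $I$ be the bidders who pass Test 2 at level $\ell$ in some reduction that disconnects $z$. We claim that
$$|I|\le7\sqrt{kg}+2DkQ^{-\alpha}. \tag{9}$$

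Assume $I\ne\emptyset$, and compute $A=A_\ell$ and $d=d_\ell$ in $\theta$. All members of $I$ lie in $A$ and dominate $z$. Let $u_\tau$ be the lowest of them, and let $u_0,\dots,u_\tau$ be her dominators in $A$.

Call $j\in A$ *near* if $d(j)<d(u_\tau)$. All near bidders remain reachable and precede $u_\tau$ in her reduction, so there are fewer than $m$ of them. For $t<\tau$, define the disjoint sets
$$S_t=A\cap(T_{u_t}\setminus T_{u_{t+1}}).$$

*If $S_t$ contains a bidder $j$ who is not near, it contains at least $\tau-t$ near bidders.* To see this, take a simple path from $s$ to $j$ that avoids $u_{t+1}$. It avoids all of $T_{u_{t+1}}$. From $u_t$ onward it stays in $T_{u_t}$, since otherwise $j$ could be reached without $u_t$.

Number the members of $A$ on this part of the path from $0$, starting at $u_t$. Member $e$ has distance at most $d(u_t)+e$. Since $d(j)\ge d(u_\tau)\ge d(u_t)+\tau-t$, members $0,\dots,\tau-t-1$ exist and are near, as required.

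Split the indices into blocks $[ag,(a+1)g)$ for $0\le a\le\bar a=\lfloor\tau/g\rfloor$. Call a block $a<\bar a$ *bad* if one of its sets $S_t$ contains a bidder who is not near. Its sets then contain at least $(\bar a-a-1)g$ near bidders. If there are $\nu$ bad blocks, it follows that $g\nu(\nu-1)/2\le m$. Hence $\nu\le1+\sqrt{2m/g}$.

Discard block $0$, block $\bar a$, the bad blocks, and the blocks immediately after bad blocks. This discards at most
$$g(2+2\nu)\le4g+3\sqrt{mg}\le7\sqrt{kg}$$
bidders.

In a remaining block $a$, all members of $I$ use the anchor $u_{(a-1)g}$, by (F1). In their reductions, every member of $A$ dominated by this anchor lies in a set $S_t$ from block $a-1$ or block $a$. Let $W_a$ be the total size of these sets. They contain only near bidders, so $\sum_aW_a\le2m$. By Lemma 4.2, block $a$ contains at most $DW_aQ^{-\alpha}$ members of $I$. Summing proves (9).

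**Total.** Our choices of $k_0$ and $Q$ make each term on the right of (9) at most $\eta^2k/L$. There are at most $L/\eta$ pairs $(z,\ell)$. The number of winners through Test 2 is therefore at most
$$|K|+|Y|+2\eta k\le m+5\eta k .$$
Adding (8) gives at most $m+\delta k\le k$ winners. ∎

### C.5 Proof of Lemma 4.5

Write $v(P)$ for the total value of the pool. The pool is chosen by decreasing level, so
$$v(P)\ge\frac{m}{(1+\eta)k}\,\mathrm{OPT}.$$
Every pool member who passes Test 2 in $\theta$ itself wins. We bound the value of those who fail.

Fix a level $\ell$. For each anchor used by a pool member of that level, choose one such member and consider her dominators $u_{(a-1)g},\dots,u_{ag-1}$. These $g$ bidders precede her, so they lie in $P\cap A_\ell$.

Each of these dominators determines the anchor: in her own list of dominators in $A_\ell$, it is the last entry whose index is divisible by $g$. Different anchors therefore give disjoint sets, and there are at most $|P\cap A_\ell|/g$ anchors.

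By Lemma 4.1, each anchor accounts for at most $Q$ failures. The total value of the bidders who fail is at most
$$\frac Qg\sum_\ell(1+\eta)^{\ell+1}|P\cap A_\ell|\le\frac Qg\cdot\frac{(1+\eta)^2}{\eta}\,v(P)\le\eta\,v(P).$$
The welfare is thus at least
$$(1-\eta)^2(1-\delta-1/k)\,\mathrm{OPT}\ge(1-\delta-3\eta)\,\mathrm{OPT}\ge(1-2\delta)\,\mathrm{OPT}.\qquad∎$$
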